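# Bellman-Ford and Viterbi on Dense Integer-Weighted Graphs with Polynomially Less Than One Pass per Round

Claude

*Autonomous unpublished manuscript*

**Index terms:** Cache-Efficient Algorithms, Shortest Paths, Viterbi Algorithm, Min-Plus Product, Graph Representations, Cell-Probe Complexity

## Abstract

The Bellman-Ford and Viterbi algorithms repeatedly multiply an N×N weight matrix by a vector in the (min,+) semiring. Each round depends on the previous one. Unless the cache holds nearly the whole matrix, every reordering of T rounds therefore moves Ω(TN²) words. We show that, for word-sized integer weights, the same values can be computed with polynomially less traffic. All our algorithms are exact, deterministic and cache-aware, and all bounds hold for every input.

First, with a cache of C words, no preprocessing and a polynomial increase in computation, the traffic is Õ(TN²/C^{1/5} + TN^{5/3} + N²√T). Second, a smaller polynomial saving is possible in Õ(TN²) time, the usual running time up to logarithmic factors. Third, after exponential-time preprocessing of the matrix, each product can be computed by reading O(N^{3/2}) words. For polynomially bounded weights, the underlying tradeoff between side information and matrix entries read is optimal up to logarithmic factors. To our knowledge, such bounds were known for Boolean products and restricted variants, but not for general weights. With the same kind of preprocessing and a cache of Θ(N^{3/2}) words, the O(N^{3/2}) bound extends to Dijkstra's algorithm with vertex costs given at query time, and to Prim's algorithm on any induced subgraph.

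## 1. Introduction

On large graphs, moving the edges from memory to the processor often costs more than computing with them. Park, Penner and Prasanna [19] studied two remedies. For the Floyd-Warshall algorithm, they loosened the dependencies between iterations and reduced the traffic by a factor of √C, where C is the cache size. For Dijkstra's and Prim's algorithms, they observed that each edge is used only once, and they chose a representation that makes this single pass fast. They named the Bellman-Ford algorithm as a further candidate for the second remedy.

Their work leaves a basic question. When the iterations of a graph algorithm cannot be tiled, must each one pay for a pass over the graph?

The question is sharpest for the recurrence

$$d^t_i = c^t_i+\min_j\,(a_{ij}+d^{t-1}_j),\qquad t=1,\dots,T. \tag{1}$$

With c = 0 and a zero diagonal, this is the Bellman-Ford algorithm, and d^t holds the lengths of shortest paths with at most t edges. With transition scores a and emission scores c, it is the Viterbi algorithm for decoding a hidden Markov model.

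Equation 1 appears to offer no temporal locality. A matrix entry is used once per round, and every value of one round depends on every value of the round before. Repeated squaring does not apply when c^t changes from round to round.

We show that a polynomially small fraction of the matrix nevertheless suffices in each round. The idea is that a product u_i = min_j(a_ij + v_j) implies the N² inequalities a_ij ≥ u_i − v_j, while it takes only 2N words to store. A few well-chosen products thus give the cache a lower bound on every entry. In later products, only entries whose lower bounds are small enough to matter need to be fetched. The difficulty is to make these entries few for every sequence of vectors.

Let B be the length of a cache line, so that the usual implementation incurs Θ(TN²/B) misses. For integer weights of magnitude at most W we prove the following. The notation Õ hides factors polylogarithmic in N, T and W.

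- **Without preprocessing** (Theorems 3.1 and 4.1), the misses drop by a factor of min{(C/B²)^{1/5}, (N/B)^{1/3}, (T/B)^{1/2}}, up to logarithmic factors. The computation grows by a polynomial factor.
- **In nearly the usual time** (Theorem 3.2), the misses drop by a factor of K^{1/250}, where K = min{N, C, T}. This requires B and the bit length of the numbers to be at most K^{1/250}. The time is Õ(TN²), and there is no preprocessing.
- **With exponential-time preprocessing** (Theorems 3.3 and 3.4), O(kN) words of side information limit every product to O(N²/k) matrix entries. For B² ≤ C ≤ N², the misses per round drop by a factor of (C/B²)^{1/3}, and a round takes O(N² log N) time.

The paper is arranged as follows. Section 2 reviews earlier work. Section 3.1 develops the algorithms that need no preprocessing, Section 3.2 the precomputed representation, and Section 3.3 the extensions to Dijkstra's and Prim's algorithms. Section 4 gives the results for Equation 1, and Section 5 concludes.

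## 2. Related Work

Hong and Kung [12] introduced traffic lower bounds for a fixed set of operations, and Aggarwal and Vitter [1] developed the model with block transfers. The optimality of the recursive Floyd-Warshall algorithm in [19] rests on the first of these. Our algorithms escape such bounds because the data decide which operations are performed. Much work on external-memory graph search aims at the cost of one scan. Dhulipala, Giliberti and Li [8] recently reached that cost, up to logarithmic factors, for undirected shortest paths. We aim below the cost of one scan when a graph is searched many times.

Chowdhury et al. [6] give a cache-efficient Viterbi algorithm for many observation sequences at once. For a single sequence their saving depends on rank convergence [17], a property that worst-case inputs lack. Cairo, Farina and Rizzi [3] save a logarithmic factor in time. Reductions from weighted path and clique problems to Equation 1 appear in [2] and [15]. These reductions concern running time. Fredman's bound on the number of comparisons [10] and the recent subcubic algorithms for all-pairs shortest paths (see [9]) concern products in which all vectors are known in advance.

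The closest work is on online Boolean matrix-vector multiplication, a central problem in conditional lower bounds for dynamic algorithms [11]. Larsen and Williams [16] showed that Õ(N^{7/4}) memory probes per product suffice. Chakraborty, Kamma and Larsen [4] improved this to Õ(N^{3/2}), and proved a matching tradeoff for structures that keep the matrix unchanged. Hu and Polak [13] reduced several other products to the Boolean one, including min-max and bounded monotone min-plus products. Their reductions do not cover general weights.

From [16] we take the idea of remembering expensive queries. In the Boolean case a remembered query settles many entries permanently, so few queries need to be remembered. With weights this argument fails, since successive queries can raise the same lower bounds by tiny amounts. The extrapolation scheme in Section 3.1 overcomes this.

Our fast search uses Matoušek's dominance method [18] and Coppersmith's rectangular matrix multiplication [7]. Section 3.2 uses a theorem from social choice due to Jiang, Munagala and Wang [14], which builds on [5]. What is new there is its application to graph representations.

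## 3. Optimizations of Graph Algorithms

We consider one processor with an ideal cache of C words and lines of B ≤ N words. We assume that C/B is at least a sufficiently large constant. *Traffic* means the number of misses when B = 1. The algorithms know C, B and W. The matrix A = (a_ij) is never modified, and we charge O(1) misses for each entry read from it.

In the *online product problem*, T vectors v arrive one at a time. For each we must return

$$u_i=\min_j\,(a_{ij}+v_j)\quad\text{for all } i,$$

together with minimizing indices, before the next vector arrives. A vector may depend on earlier answers. Entries of A and v are ∞ or integers of magnitude at most W. Let λ = ⌈log₂(2NW)⌉, and assume that λ bits fit in O(1) words.

**Normalization.** We divide A into b×b tiles, where b ≤ N, padding with ∞ if necessary. Columns are numbered from 0, so every column index is below 2N. Numbers are transformed in two steps as they are read.

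1. Add W to each finite entry and replace ∞ by 4W+1. A result above 4W then stands for ∞.
2. Replace a_ij by 8N·a_ij + 4j, and v_j by 8N·v_j. Dividing a result by 8N gives the previous minimum as the quotient, and the remainder identifies a minimizing index.

All entries are now multiples of 4 in [0, U], where U = O(NW). The sums a_ij + v_j within any row are distinct. Put h = ⌈log₂(2U+8)⌉ = O(λ).

A full product is obtained by multiplying each tile by its part of v and taking minima. Handling the vectors costs O(1 + b/B) misses per tile. We therefore concentrate on one tile, and write e = (i, j) for a position in it.

A *pair* y = (u, v) consists of a vector v and its product u with the tile. Define y_e = u_i − v_j. Then

$$y_e\le a_e\quad\text{for every } e, \tag{2}$$

with equality at exactly one position in each row. We call these b positions *tight* for y. Every y_e is a multiple of 4.

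### 3.1. Optimizing Bellman-Ford and Viterbi

We first record why tiling and recursion alone cannot help.

**Claim 1:** Any execution of Equation 1 that forms all its sums, in any order consistent with their dependencies, has traffic at least ⌊(T−1)/2⌋(N² − C).

**Proof:** Let τ_t be the first moment at which an entry of d^t is complete. Every sum of round t+1 is formed after τ_t. An entry of d^{t+2} needs all of d^{t+1}, so each of these sums is formed before τ_{t+2}. Thus every entry of A is in the cache at some time between τ_t and τ_{t+2}, which requires N² − C loads. Add over odd t ≤ T−2. ■

#### 3.1.1. A Self-Adjusting Summary

For each tile we keep a list of pairs from earlier rounds. An initial part of the list is declared *old*. The list determines the following numbers, which are computed when needed and are not stored:

- L_e is the maximum of −4 and the values y_e of the old pairs.
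- M_e is the maximum of −4 and the values y_e of all stored pairs.
- p_e is the least of 1, 2, 4, 8, … that exceeds M_e − L_e.
- G_e = L_e + 4p_e.

By Equation 2, L_e ≤ M_e ≤ a_e. The number G_e exceeds M_e and is a *guess* at a better lower bound. It extrapolates the recent rise from L_e to M_e. The guess can be wrong, so we also store the set of *exceptions*

$$X=\{e : a_e<G_e\},$$

with their values a_e. The list and X form the *summary* of the tile, which is stored contiguously. Initially the list is empty, so G_e = 0 and X is empty.

For a new pair y, define

$$I(y)=\{e : y_e-L_e\ge p_e\}.$$

A procedure that computes the product from v and the summary is *thrifty* if it reads at most 4|I(y)| + b entries of the tile.

**Lemma 3.1:** With at most S stored pairs, there is a thrifty search that takes O((S + log b)b²) time and O(b) words beyond the summary.

**Proof:** Consider row i. Let β be the least value of a_e + v_j among the exceptions in the row, or ∞ if there are none. Sort the other positions by G_e + v_j. Read them in that order, updating β, and stop before the first position with G_e + v_j > β.

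Every unread position outside X has a_e + v_j ≥ G_e + v_j > β, so β ends at u_i. The tight position either lies in X or has G_e + v_j ≤ u_i. Hence β already equals u_i when the first position with G_e + v_j > u_i is reached. Every position read therefore has G_e ≤ y_e, and lies in I(y). ■

Figure 1 shows how the summary is maintained. The integer x ≥ 1 is the factor by which we want to reduce the misses.

```
TileProduct(v)

1. Load the summary
2. Compute u by a thrifty search, and let y = (u, v)
3. if the search read more than b²/(Bx) + b entries
4.     Read the entries in I(y), append y to the list, and update X
5.     if |X| > b²/x + b·(number of stored pairs)
6.         Declare all stored pairs old
7.         X ← the positions tight for some stored pair
8. Write back the summary and return u
```

Figure 1: One product with one tile

A *phase* ends at each execution of line 7. The analysis rests on two measures of progress. Within a phase, an expensive product doubles many of the numbers p_e. At the end of a phase, the many wrong guesses show that many gaps a_e − L_e shrink by a constant factor.

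**Lemma 3.2:** Figure 1 maintains X correctly. Within a phase, the sets I(y) of the appended pairs have total size at most hb².

**Proof:** Appending y replaces M_e by max(M_e, y_e) and leaves L_e unchanged. If e ∉ I(y), the new value of M_e − L_e is still below p_e, so p_e and G_e do not change. If e ∈ I(y), then p_e at least doubles. Thus old exceptions remain exceptions, and every new exception lies in I(y), whose entries are read in line 4.

After line 6 we have L_e = M_e and G_e = M_e + 4. Since a_e and M_e are multiples of 4, the exceptions are the positions with a_e = M_e. These are the positions named in line 7. Their values are available, since each was an exception before this round or is tight for y.

Finally, p_e equals 1 at the start of a phase and never exceeds 2U+8 ≤ 2^h. So e belongs to I(y) for at most h pairs appended during the phase. ■

**Lemma 3.3:** For any sequence of vectors, there are at most 7hx phases, and at most S = 28Bx²h² pairs are ever stored.

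**Proof:** Consider X when the test in line 5 succeeds. If e ∈ X and M_e = L_e, then a_e < L_e + 4. Hence a_e = L_e, and e is tight for a stored pair. There are at most b such positions per stored pair. So more than b²/x members of X have M_e > L_e.

For each of them p_e ≤ 2(M_e − L_e), and so

$$0<a_e-L_e<4p_e\le 8(M_e-L_e).$$

Line 6 replaces the gap a_e − L_e by a_e − M_e, which is less than 7/8 of it.

Gaps are nonnegative integers below 2^h, and they never increase. Since (7/8)^6 < 1/2, a gap can shrink in this way at most 6h times. Therefore at most 6hx phases end, and there are at most 7hx phases in all.

Because the search is thrifty, an appended pair has |I(y)| > b²/(4Bx). By Lemma 3.2, a phase appends at most 4Bxh pairs. ■

**Lemma 3.4:** Let Sx ≤ b ≤ N. A summary occupies O(b²/x) words. If the cache holds a summary and the working space of the search, then T products with the whole matrix incur

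$$O\!\left(\frac{TN^2}{Bx}+x\lambda^2N^2\right)$$

misses.

**Proof:** The list takes O(Sb) words, and between rounds |X| ≤ b²/x + Sb. Both are O(b²/x). In line 4 we enumerate I(y) without storing it. If X passes the limit in line 5 during this enumeration, we stop and go to line 6. Line 7 needs only the previous exceptions and the tight positions of y. Thus the same space bound holds during a round.

Loading and writing a summary costs O(b²/(Bx)) misses. A round that appends nothing reads at most b²/(Bx) + b entries, which is O(b²/(Bx)) because b ≥ Bx. A round that appends y reads at most 5|I(y)| + b entries. By Lemmas 3.2 and 3.3, the sets I(y) of all appended pairs have total size at most 7h²xb². Add these costs over the O(N²/b²) tiles. ■

**Theorem 3.1:** There is a constant γ > 0 for which the following holds. Let x ≥ 1 be an integer with B²x⁵λ⁴ ≤ γC and Bx³λ² ≤ γN. Then any T online products can be computed deterministically, without preprocessing, with O(TN²/(Bx) + xλ²N²) misses. Each product takes O(Bx²λ²N²) time, and the summaries occupy O(N²/x) words in total.

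**Proof:** Take b = Sx = O(Bx³λ²) and use the search of Lemma 3.1. A summary has O(S²x) = O(B²x⁵λ⁴) words. For small enough γ it fits in the cache, and b ≤ N. Lemma 3.4 gives the bound on misses. The search and lines 4–7 each take O((S + log b)b²) = O(Sb²) time. ■

#### 3.1.2. An Implementation in Nearly the Usual Time

The search of Lemma 3.1 evaluates every G_e, and each evaluation involves all stored pairs. We now avoid this. The factor 4 in the definition of G_e leaves room between the entries that must be read and those that a thrifty search may read. An approximate test is therefore enough.

We use the following result of Coppersmith [7], in the algorithmic form given by Williams [20]. Two 0-1 matrices of dimensions b×⌊b^{0.1}⌋ and ⌊b^{0.1}⌋×b can be multiplied over the integers, deterministically, in b²·polylog(b) time.

**Lemma 3.5** (the method of [18])**:** Given b row vectors f_i and b column vectors g_j of dimension q ≤ b^{1/20}, we can decide for all (i, j) whether f_i ≥ g_j in every coordinate, in b²·polylog(b) time and space.

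**Proof:** For each coordinate, sort its 2b numbers, placing column numbers first among equals. A pair (i, j) fails in this coordinate exactly when i precedes j. Cut the sorted list into at most q consecutive groups of size O(b/q). Compare the pairs within each group directly. Over all coordinates this takes O(b²) time.

For the other pairs, form two 0-1 matrices whose inner index is a coordinate together with a group. The first indicates that row i lies in that group. The second indicates that column j lies in a later group. Their product counts the remaining failures of (i, j), and its inner dimension is at most q² ≤ b^{0.1}. ■

**Lemma 3.6:** If b ≥ (S+1)^{20}, there is a thrifty search that takes h²b²·polylog(b) time and b²·polylog(b) space.

**Proof:** Let D consist of the numbers 2^k and 3·2^k, for k ≥ 0, that are at most 2U+4. Given an integer threshold θ ∈ [−5, 2U] for row i, put z_e = θ − v_j. Let J_i(θ) be the set of positions in row i for which some τ ∈ D satisfies

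$$z_e-M_e\ge\tau\quad\text{and}\quad z_e-L_e\le 2\tau. \tag{3}$$

Note that J_i(−5) is empty. We need two properties of these sets.

*(a) If z_e ≥ G_e, then e ∈ J_i(θ).* Put α = z_e − L_e. Then α ≥ 4p_e, so α ≥ 4 and M_e − L_e < α/4. Hence z_e − M_e > 3α/4 ≥ 3. Let τ be the largest member of D not exceeding z_e − M_e. From 2 onward, consecutive numbers of the form 2^k or 3·2^k have ratio at most 3/2. Thus τ > (2/3)(3α/4) = α/2, and Equation 3 holds.

*(b) If θ ≤ u_i, then J_i(θ) ⊆ I(y).* Equation 3 gives α ≥ 1 and M_e − L_e ≤ α − τ ≤ α/2. Therefore p_e ≤ α ≤ y_e − L_e.

The search tries the budgets m = 1, 2, 4, … in turn. For each unfinished row it finds a threshold θ_i such that |J_i(θ_i)| ≤ m, and either θ_i = 2U or |J_i(θ_i+1)| > m. To do so, it first tests 2U. If that test fails, it bisects while keeping one endpoint within the budget and the other over it. This takes O(h) tests and does not require |J_i| to be monotone.

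It then reads J_i(θ_i). By (a), every position outside J_i(θ_i) ∪ X has a_e ≥ G_e > z_e, that is, a_e + v_j > θ_i. So if some known sum in the row is at most θ_i, the least known sum is u_i and the row is finished.

Otherwise u_i ≥ θ_i + 1. Since u_i ≤ 2U, we have θ_i < 2U. Applying (b) to θ_i + 1 shows that row i contains more than m positions of I(y). If the row contains n_i such positions, its last budget is therefore at most max(1, 2n_i). It reads at most 4n_i + 1 entries in all, so the search is thrifty.

All rows perform their tests together. Treat the constant −4 as one more old pair, with u = −4 and v = 0. Then z_e − M_e ≥ τ says that

$$\theta_i-u'_i-\tau\ \ge\ v_j-v'_j\quad\text{for every stored pair }(u',v').$$

Lemma 3.5 decides this for all positions at once. The second condition of Equation 3 is the negation of such a test, taken over the old pairs with 2τ+1 in place of τ. There are O(log b) budgets, O(h) tests per budget and O(h) values of τ. ■

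**Theorem 3.2:** Let K = min{N, C, T} and δ = 1/250, and suppose that B ≤ K^δ and λ ≤ K^δ. Then T online products can be computed deterministically, without preprocessing, in TN²λ²·polylog(K) time with O(TN²/(BK^δ)) misses.

**Proof:** If K is bounded by a constant, the usual algorithm suffices. Otherwise take x = ⌈K^δ⌉ and b = (S+1)^{20}. Then S = O(K^{5δ}) and b = O(K^{0.4}). For large K we have Sx ≤ b ≤ N, and the space in Lemma 3.6 fits in the cache.

Lemma 3.4 now applies. Its second term is absorbed by the first, because Bx²λ² = O(K^{5δ}) = O(T).

Lemma 3.6 bounds the time of the searches. Lines 4–7 are executed at most S times per tile, using exact evaluation of L_e and M_e. They take O(S²b²) = O(Tb²) time in total. ■

### 3.2. A Precomputed Graph Representation

If the pairs may be chosen in advance, no extrapolation is needed. Regard each position e as a voter and each possible pair y as a candidate, where e prefers candidates with larger y_e. We want a small committee such that, for any challenger, few voters prefer it to every member. Such committees always exist [14]. We include the argument of [5] and [14] for completeness.

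**Lemma 3.7** ([14])**:** Let Y be a finite nonempty set of real vectors indexed by m voters, and let k be a power of two. There is a set P ⊆ Y with |P| < 2k such that every y ∈ Y satisfies y_e > max_{y′∈P} y′_e for at most 9m/k voters e.

**Proof:** Fix a set F of voters and an integer r ≥ 1. Consider the game in which one player chooses an r-tuple from Y and the other chooses y ∈ Y. The first player pays the number of voters e ∈ F for which y_e exceeds the tuple's maximum at e.

Against any distribution of y, the first player can draw the tuple independently from that same distribution. At each voter, at most one of the r+1 draws is strictly largest. By symmetry, the expected payment is at most |F|/(r+1). The minimax theorem then gives one distribution on tuples whose expected payment is at most |F|/(r+1) against every y.

Under this distribution, let τ_e be the least number such that the tuple's maximum at e is at most τ_e with probability at least 1/4. A voter with y_e > τ_e contributes at least 1/4 to the expected payment. So every y has at most 4|F|/r such voters.

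The tuple's maximum is below τ_e with probability at most 1/4. Hence some tuple reaches τ_e at all but |F|/4 voters. Add this tuple to P and remove the voters it serves. Any y beats P at no more than 4|F|/r of the removed voters.

Apply this step with r = k, k/2, …, 1, starting from all voters. Step i = 0, 1, … has |F| ≤ m/4^i and accounts for at most 4m/(k2^i) voters. At most m/(4k²) voters remain at the end. The total is at most 9m/k, and |P| < 2k. ■

**Theorem 3.3:** For every matrix A and every 1 ≤ k ≤ N, there is a summary of O(kN) words with the following property. Every product can be computed deterministically from the summary and O(N²/k) entries of A, in O(N² log N) time and O(N) further words. In particular, with k = ⌈√N⌉, every product reads O(N^{3/2}) words in total.

**Proof:** We give the construction for a b×b tile. The theorem is the case b = N. Round k to a power of two, and let Y be the finite set of pairs of all admissible vectors v. For κ = 1, 2, 4, …, k, store the committee P_κ given by Lemma 3.7. Store also the tight positions of its pairs, with their values. This takes O(kb) words.

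At a position that is not stored, Equation 2 is strict for every stored pair. Therefore

$$\ell_\kappa(e)=1+\max_{y'\in P_\kappa}y'_e\ \le\ a_e. \tag{4}$$

To compute u_i, put the positions of row i in a heap. A stored position has the *exact* key a_e + v_j. Every other position starts at level 1, with key ℓ_1(e) + v_j. Repeatedly remove the least key and proceed as follows:

- If the key is exact, return it.
- If it has level κ < k, reinsert the position at level 2κ, with key ℓ_{2κ}(e) + v_j.
- If it has level k, read a_e and reinsert the position with its exact key.

Every key is a lower bound on its position's sum, so the answer is u_i. Every removed key is at most u_i, since the tight position stays in the heap until the end. Thus a position removed at level κ has ℓ_κ(e) ≤ y_e, which means that y beats P_κ at e.

By Lemma 3.7 there are at most 9b²/κ removals at level κ over all rows. At most 9b²/k entries are read. A removal at level κ takes O(κ + log b) time, so the total time is O(b² log(bk)). ■

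The committees can be found by solving the finite games of Lemma 3.7. This takes exponential time, but it is done once and depends only on A and W.

The tradeoff cannot be improved by a polynomial factor. Chakraborty, Kamma and Larsen [4] consider structures that store a Boolean matrix unchanged, together with r further bits, where N < r < N². They prove that if such a structure answers every Boolean product by reading t entries of the matrix, then tr = Ω(N³/polylog N). Boolean products are the special case of entries in {0, ∞}. For W = N^{O(1)}, Theorem 3.3 attains tr = O(N³ log N).

**Theorem 3.4:** Let B² ≤ C ≤ N². After exponential-time preprocessing of A, any T online products can be computed in O(TN² log N) time with O(TN²/(CB)^{1/3} + C/B) misses.

**Proof:** Choose k = Θ((CB)^{1/3}) and b = Θ(C/k) so that a summary and its working space fit in the cache. If b ≤ N, a tile costs O(kb/B + b²/k) = O(b²/k) misses, and a product costs O(N²/k).

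If b > N, use a single N×N tile with the same k. Its summary fits in the cache and is loaded once, for O(C/B) misses. Each product then costs O(N²/k + N) = O(N²/k) misses, since k = O(√C) = O(N). ■

### 3.3. Optimizing Dijkstra's and Prim's Algorithms

Summaries also help algorithms that extract one vertex at a time. We consider a fixed graph with integer edge weights in [1, W] and two kinds of query.

A *shortest-path query* gives a source and a cost π_i ∈ {0, …, W, ∞} for entering each vertex i. It asks for all distances from the source, and the graph may be directed. A *spanning-tree query*, on an undirected graph, gives a vertex set. It asks for a minimum spanning forest of the induced subgraph. There are exponentially many queries of each kind.

**Theorem 3.5:** Both of the following hold deterministically, with polynomial time per query.

(a) After exponential-time preprocessing, a query of either kind can be answered with O(N^{3/2}) traffic in a cache of Θ(N^{3/2}) words.

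(b) Without preprocessing, R shortest-path queries can be answered with Õ(RN^{5/3} + N^{8/3}) traffic in a cache of Õ(N^{5/3}) words.

**Proof:** *Shortest paths, part (a).* Let a_ij be the weight of the edge from j to i. Replace missing edges and infinite costs by H = 2NW+1. All distances v_i are then at most 2H, and a distance of at least H means that the vertex is unreachable.

Apply step 2 of the normalization, writing a′, v′ for the scaled values and u′ for their product. For each vertex i other than the source, put f_i = u′_i + 8Nπ_i. Then v_i = ⌊f_i/(8N)⌋.

Load the summary of Theorem 3.3 for k = Θ(√N), built for unscaled vectors with entries in [0, 2H]. Call an entry *known* if it is stored or has been read. Initially only the source is settled. For unsettled i and settled j, define the key of e = (i, j) as

$$8N(v_j+\pi_i)+\begin{cases}a'_e&\text{if } e\text{ is known},\\ \ell_k(e)&\text{otherwise}.\end{cases}$$

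Keys are recomputed when needed. Repeatedly select a least key. If its entry is unknown, read it. If its entry is known, settle i at distance ⌊key/(8N)⌋.

Assume inductively that the settled distances are correct. Let i* be an unsettled vertex with least f_{i*}, and let j be the tight column of its row. Weights are positive, so v_j < v_{i*}. Hence j is settled, since otherwise f_j < f_{i*}. Some key is therefore at most f_{i*}, and the selected key, in row i, is at most f_i.

If its entry is known, the key equals f_i, and i is settled correctly. If its entry is unknown, then ℓ_k(e) ≤ u′_i − v′_j. By Lemma 3.7 this holds at O(N^{3/2}) positions. Thus O(N^{3/2}) entries are read, and they all fit in the cache.

*Spanning trees, part (a).* Give missing edges large weights, to be discarded from the answer, and break ties so that all weights are distinct positive integers. For a vertex set Z, let y_e be the largest weight on the path joining the ends of e in the minimum spanning tree of Z. Put y_e = 0 if an end lies outside Z.

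The tree describes y in O(N) words, and a_e > y_e for every edge outside the tree. Apply Lemma 3.7 to these vectors with k = Θ(√N), and store the chosen trees. Equation 4 again gives a lower bound for every edge not stored.

Run Prim's algorithm, using these bounds as the keys of unknown edges. Select a least key across the current cut. If the edge is known, it is the lightest across the cut and is added to the tree. If it is unknown, read it. The tree path joining its ends crosses the cut by an edge of weight at most y_e, so ℓ_k(e) ≤ y_e. Lemma 3.7 again limits the reads to O(N^{3/2}).

*Part (b).* Use the summary of Section 3.1.1 with B = 1, b = N and x = Θ((N/λ²)^{1/3}). It has Õ(N^{5/3}) words, and S = Õ(N^{2/3}). Run the shortest-path search above with G_e in place of ℓ_k(e), and with the entries of X known. Every entry read has G_e ≤ y_e, so it lies in I(y).

If the reads exceed N²/x + N, abandon the search. Compute the distances and the pair y by the ordinary algorithms, with O(N²) traffic, and execute lines 4–7 of Figure 1. Such a pair has |I(y)| > N²/x, so by Lemma 3.3 this happens at most S times. ■

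## 4. Results for Bellman-Ford and Viterbi

**Theorem 4.1:** Suppose that the entries of A, d⁰ and c¹, …, c^T are ∞ or integers of magnitude at most W, and that λ = Θ(log(NTW)) bits fit in O(1) words. Then all vectors d^t of Equation 1, and an optimal path, can be computed within the bounds of each of Theorems 3.1, 3.2 and 3.4, under that theorem's hypotheses.

In particular, without preprocessing and in polynomial time, O(TN²/(Bx)) misses suffice, where

$$x=\max\left\{1,\ \min\left\{\Big(\frac{C}{B^2\lambda^4}\Big)^{1/5},\ \Big(\frac{N}{B\lambda^2}\Big)^{1/3},\ \Big(\frac{T}{B\lambda^2}\Big)^{1/2}\right\}\right\}.$$

**Proof:** Each round is an online product with finite entries of magnitude at most (2T+1)W. Adding c^t and recording the minimizing indices costs O(N) misses per round, and tracing a path back costs O(T) misses. Each of the three theorems already allows Ω(N) misses per round.

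For the last statement, use the usual algorithm if x is bounded by a constant. Otherwise apply Theorem 3.1 with a small constant multiple of x. The third term of the minimum ensures that xλ² = O(T/(Bx)). ■

Table 1 compares the implementations for B = 1. All entries are proved bounds. We report no experiments.

| Implementation | Preprocessing | Time | Traffic |
|---|---|---|---|
| Any reordering (C ≤ N²/2, T ≥ 3) | none | Θ(TN²) | Ω(TN²) |
| Theorem 3.1 | none | polynomial | Õ(TN²/C^{1/5} + TN^{5/3} + N²√T) |
| Theorem 3.2 (λ ≤ K^{1/250}) | none | Õ(TN²) | O(TN²/K^{1/250}) |
| Theorem 3.4 (C ≤ N²) | exponential | O(TN² log N) | O(TN²/C^{1/3} + C) |

Table 1: T rounds on an N×N integer matrix, with K = min{N, C, T}

## 5. Conclusion

Dependencies that rule out tiling do not force a pass over the graph in every round. For dense graphs with integer weights, the Bellman-Ford and Viterbi recurrences can be evaluated exactly with polynomially fewer cache misses. For sufficiently short cache lines, this is possible with only a polylogarithmic increase in time. With preprocessing, polynomially bounded weights admit the same tradeoff between side information and matrix reads as Boolean weights, up to logarithmic factors.

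Several questions remain open. Our bounds are in terms of N² and give nothing for very sparse graphs. The algorithms are not cache-oblivious. We have no lower bound matching the exponents 1/3 and 1/5 for small caches, and Theorem 3.2 relies on matrix multiplication that is not practical. The most direct next question is whether the N^{3/2} bound can be reached with polynomial-time preprocessing.
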